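\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sgn}{Sgn}
\allowdisplaybreaks

\begin{document}

\title{GTAdam Can Climb Away from the Optimum on Slowly Mixing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GTAdam feeds a gradient tracker to Adam at every node of a network. Its guarantees require a sufficiently small step-size $\alpha$. We determine how small, and what happens beyond that limit. We consider static, $\mu$-strongly convex costs with $L$-Lipschitz gradients, symmetric positive semidefinite weights with spectral gap $\delta$, and momentum parameters with $\beta_1^2<\beta_2$, on which our constants depend. For small $\delta$, large $L/\mu$ and a high enough saturation level, the worst-case step-size limit is of order $\delta\sqrt\epsilon/L$, where $\epsilon$ is the offset in Adam's denominator. Above the limit we construct a scalar quadratic problem on which the agents oscillate forever. We also construct a four-dimensional problem on which agents started at the exact minimizer move uphill and stay at distance $\Omega(\alpha L/(\mu\delta))$ from it. The resulting cost error, of order $\alpha^2L^2/(\mu\delta^2)$ per agent, is the largest possible for the unsaturated algorithm in fixed dimension. For sufficiently small gaps, both failures occur at step-sizes for which centralized Adam converges, gradient tracking with momentum converges, and the optimal equilibrium of GTAdam is locally exponentially stable.
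\end{abstract}

\section{Introduction}

We study the limits of GTAdam, the distributed algorithm of Carnevale, Farina, Notarnicola and Notarstefano~\cite{gtadam}. A group of $N$ agents, communicating through a doubly stochastic matrix $\mathcal W=(w_{ij})$, has to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x),\qquad f(x)\triangleq\sum_{i=1}^N f_i(x),
\end{equation}
where only agent $i$ knows $f_i$. Let $x_\star$ be the minimizer, $x_i^t$ the estimate of agent $i$, and $\bar x^t$ the average estimate. Performance is measured by the regret
\[
R_T\triangleq\sum_{t=1}^T\big(f(\bar x^t)-f(x_\star)\big).
\]

In~\cite{gtadam} the costs may change with time. The regret is bounded there by a constant plus terms that measure this change, and a linear rate is derived for static costs. Both statements require a sufficiently small step-size, whose existence comes from an eigenvalue perturbation argument. One may hope that this requirement is an artifact of the proof, and that GTAdam converges whenever its two building blocks do. We show that this is false already for static costs.

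\subsubsection*{Related work}
We review gradient tracking, then negative results on adaptive methods, and finally the tools that we borrow.

Gradient tracking with a common constant step-size converges linearly on strongly convex problems~\cite{nos,quli}. With suitable symmetric weights, the step-size can be independent of the spectral gap~\cite{alghunaim}. Complexities are compared in~\cite{song}, and exact worst-case rates are computed in~\cite{tian}. Sufficient conditions for convergence are available for uncoordinated, time-varying and adaptive step-sizes~\cite{uribe,malaspina,adgt}, and for a clipped Adam-type tracking scheme in the stochastic setting~\cite{han}.

Adam~\cite{adam} can fail on time-varying costs~\cite{reddi}. On a fixed quadratic it can have short cycles~\cite{bock,fong}, and cycles also limit the heavy-ball method~\cite{goujaud}. These phenomena involve no network. Distributed methods that normalize \emph{local} gradients can settle at wrong points, because unequal scalings change the equilibria~\cite{chenkarimi,huang}. These are the closest counterexamples that we know. They do not apply to GTAdam, whose tracker removes this defect. We are not aware of an earlier lower bound on the error of an adaptive tracking method that grows as the spectral gap closes.

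Our construction uses several known ideas. Adam resembles sign descent~\cite{balles}, and sign descent responds to medians rather than means~\cite{median}. Relay feedback can sustain oscillations with sliding phases~\cite{relay}. Recursions with small steps can be studied through differential inclusions~\cite{bhs}. We prove the versions that we need.

\subsubsection*{Contribution}
All results concern smooth, strongly convex costs, symmetric positive semidefinite weights with spectral gap $\delta$, and fixed momentum parameters with $\beta_1^2<\beta_2$. The main result is a pair of examples. They require a small gap, a large condition number, a high saturation level, and a step-size above a constant multiple of $\delta\sqrt\epsilon/L$. The first is a scalar quadratic problem with linear regret from an open set of initial estimates. In the second, every agent leaves the minimizer and stays at distance $\Omega(\alpha L/(\mu\delta))$ from it. Averaging over agents or over time does not remove this error.

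We then show that the examples are extremal up to constants. GTAdam converges linearly below a constant multiple of $\delta\sqrt\epsilon/L$. Without saturation and in fixed dimension, its asymptotic cost error per agent is $O(\alpha^2L^2/(\mu\delta^2))$ for every step-size. Finally, the step-size restriction in $\delta$ disappears when the second momentum is switched off.

\subsubsection*{Organization and Notation}
Section~\ref{sec:algorithm} recalls the algorithm, Section~\ref{sec:results} states the results, and Section~\ref{sec:analysis} builds the examples. The remaining proofs are in the Appendix.

Bold letters stack the variables of all agents, and a bar denotes their average. We write $1_N$ for the vector of ones, $\one\triangleq1_N\otimes I_n$, and $W\triangleq\mathcal W\otimes I_n$. Unmarked norms are Euclidean.

\section{The GTAdam Algorithm}\label{sec:algorithm}

The parameters are $\alpha,\epsilon>0$, $\beta_1,\beta_2\in(0,1)$, and a saturation level $G\in[0,\infty]$. Let $g_i^t\triangleq\nabla f_i(x_i^t)$. Agent $i$ starts from some $x_i^0$, with $s_i^0=g_i^0$ and $m_i^0=v_i^0=0$. For $t\ge0$ it computes
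\begin{subequations}\label{eq:gtadam}
\begin{align}
m_i^{t+1}&=\beta_1m_i^t+(1-\beta_1)s_i^t,\label{eq:m}\\
v_i^{t+1}&=\min\{\beta_2v_i^t+(1-\beta_2)(s_i^t)^2,\,G\},\\
d_i^t&=m_i^{t+1}\big/\sqrt{v_i^{t+1}+\epsilon},\label{eq:d}\\
x_i^{t+1}&=\textstyle\sum_jw_{ij}x_j^t-\alpha d_i^t,\\
s_i^{t+1}&=\textstyle\sum_jw_{ij}s_j^t+g_i^{t+1}-g_i^t,
\end{align}
\end{subequations}
where nonlinear operations act on each coordinate. By induction, $\bar s^t=\bar g^t$ for all $t$.

The building blocks are special cases. For $N=1$, \eqref{eq:gtadam} is centralized Adam without bias correction. For $G=0$, it is gradient tracking with first-order momentum and constant step-size $\alpha/\sqrt\epsilon$. The value $G=\infty$ means no saturation.

\section{Limits of Gradient Tracking with Adaptive Momentum}\label{sec:results}

\begin{assumption}[Costs]\label{as:costs}
Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa\triangleq L/\mu$.
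\end{assumption}

\begin{assumption}[Network]\label{as:network}
The matrix $\mathcal W$ is symmetric and doubly stochastic. Its eigenvalues on $1_N^\perp$ lie in $[0,1-\delta]$, where $\delta\in(0,1]$.
\end{assumption}

\begin{assumption}[Momenta]\label{as:momenta}
It holds $\beta_1^2<\beta_2$.
\end{assumption}

The last condition covers the values $\beta_1=0.9$ and $\beta_2=0.999$ used in~\cite{gtadam}. Our examples use the matrix
\begin{equation}\label{eq:W}
\mathcal W=(1-\delta)I_N+\tfrac{\delta}{N}1_N1_N^\top,
\end{equation}
which satisfies Assumption~\ref{as:network}.

\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:momenta} hold. There are an integer $N_0$, depending only on $\beta_1,\beta_2$, and an absolute constant $\gamma>0$ with the following property. Let $N\ge N_0$, let $\mathcal W$ be given by~\eqref{eq:W}, and suppose that
\begin{equation}\label{eq:regime}
0<\delta\le\frac1N,\qquad \kappa\ge N^4,\qquad N^4\sqrt\epsilon\le\frac{\alpha L}{\delta}\le\frac{\sqrt G}{N}.
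\end{equation}
\begin{enumerate}[label=(\roman*)]
\item There are quadratic costs on $\R$, satisfying Assumption~\ref{as:costs} and with $x_\star=0$, such that every initialization with $\max_i|x_i^0|\le\alpha/(N\delta)$ gives
\[
\liminf_{T\to\infty}\frac{R_T}{T}\ge\frac{\alpha^2L}{8\delta^2}.
\]
\item There are $C^\infty$ costs on $\R^4$, satisfying Assumption~\ref{as:costs} and with $x_\star=0$, for which the following holds when $x_i^0=x_\star$ for all $i$. For all large $t$, each of the last three coordinates of every $x_i^t$ is at least $c\,\kappa\alpha/\delta$, where $c\triangleq\gamma/(4N^3)$. In particular,
\[
\liminf_{t\to\infty}\big(f(\bar x^t)-f(x_\star)\big)\ge c^2N\,\frac{\alpha^2L^2}{\mu\delta^2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:analysis}. The set in which the estimates remain in (ii) is convex. Hence the same cost bound holds for each local estimate and for running averages of the estimates.

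The mechanism is as follows. One agent has a stiff cost, while the others have nearly flat costs. The flat agents normalize their small trackers and so move at full speed $\alpha$. They learn the stiff gradient with a lag of order $1/\delta$, and overshoot by order $\alpha/\delta$ again and again. In (ii), this oscillation generates gradients in three further coordinates. The three gradients sum to zero, but each is negative about two thirds of the time. Sign-like updates therefore raise all three coordinates, along a direction whose curvature is only $\mu$.

The same trajectories occur with uniform edge weights. Take $N$ cliques of size $M\ge N^2$, join corresponding vertices of every two cliques, and give each edge the weight $1/(M+N)$. The unweighted Laplacian has eigenvalues $0,N,M,M+N$, so Assumption~\ref{as:network} holds with $\delta=N/(M+N)$. If costs and initial estimates are constant on each clique, the cliques evolve as single agents coupled by~\eqref{eq:W}.

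\subsubsection*{Matching upper bounds}
The next result shows that Theorem~\ref{th:lower}(ii), with $N=N_0$ and $G=\infty$, has the right dependence on $\alpha$, $\epsilon$, $\delta$, $\mu$ and $L$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:costs}--\ref{as:momenta} hold, and let $\bx^0$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha\le(1-\beta_1)\delta\sqrt\epsilon/(254L)$, then $\bx^t\to\one x_\star$ linearly, for every $G\in[0,\infty]$. For $G=\infty$ the rate may depend on the initial state.
\item If $G=\infty$, then for every $\alpha>0$
\[
\limsup_{t\to\infty}\big(f(\bar x^t)-f(x_\star)\big)\le C\,Nn^2\,\frac{\alpha^2L^2}{\mu\delta^2},
\]
where $C$ depends only on $\beta_1,\beta_2$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:upper} for the proof, which does not rely on the results of~\cite{gtadam}.

\subsubsection*{Step-size and rate}
Fix $\mu,L,\delta$ and all algorithm parameters except $\alpha$. Let $\alpha_{\max}$ be the infimum of the step-sizes for which $\bar x^t\to x_\star$ fails for some initialization, costs and network satisfying Assumptions~\ref{as:costs} and~\ref{as:network}.

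\begin{corollary}\label{cor:limit}
Let Assumption~\ref{as:momenta} hold, and let $\delta\le1/N_0$, $\kappa\ge N_0^4$ and $G\ge N_0^{10}\epsilon$. Then
\[
\frac{1-\beta_1}{254}\,\frac{\delta\sqrt\epsilon}{L}\le\alpha_{\max}\le N_0^4\,\frac{\delta\sqrt\epsilon}{L}.
\]
Moreover, let $G=\infty$ and consider~\eqref{eq:W} with $N=N_0$. Suppose that, for some $\alpha$, $C'$ and $\rho\in(0,1)$, the bound
\begin{equation}\label{eq:rate}
f(\bar x^t)-f(x_\star)\le C'\rho^{2t}\big(\norm{\bx^0-\one x_\star}^2+\norm{\bs^0}^2\big)
\end{equation}
holds for all $t$, all $\bx^0$ and all costs satisfying Assumption~\ref{as:costs}. Then $\rho\ge1-2N_0^4\delta/\kappa$.
\end{corollary}

See Appendix~\ref{app:cor} for the proof. Inequality~\eqref{eq:rate} is the form of the static guarantee in~\cite[Corollary~2]{gtadam}. In this regime, therefore, no such guarantee for unsaturated GTAdam can promise fewer than order $\kappa/\delta$ iterations per digit of accuracy. Non-adaptive tracking schemes achieve $O(\kappa+\delta^{-2})$, see~\cite[Table~1]{song}.

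\subsubsection*{Role of the second momentum}
The factor $\delta$ in the step-size limit is caused by adaptivity, and linearization does not reveal it.

\begin{proposition}\label{prop:linear}
Let Assumptions~\ref{as:costs} and~\ref{as:network} hold, and let $\alpha L/\sqrt\epsilon\le(1-\beta_1)/24$. If $G=0$, then $\bx^t\to\one x_\star$ linearly from every $\bx^0$. If $G>0$ and the costs are $C^2$, then the equilibrium $(\bx,\bs,\bmm,\bv)=(\one x_\star,0,0,0)$ is locally exponentially stable within the invariant set $\{\bar s=\bar g\}$.
\end{proposition}

See Appendix~\ref{app:linear} for the proof. Now suppose that~\eqref{eq:regime} holds with
\[
N^4\delta\le\frac{\alpha L}{\sqrt\epsilon}\le\frac{1-\beta_1}{254}.
\]
For fixed $N$, the endpoints of this range have a ratio of order $1/\delta$. On the costs of Theorem~\ref{th:lower}, centralized Adam applied to $f/N$ converges, by Theorem~\ref{th:upper}(i) with one agent and gap $1$. Gradient tracking with momentum converges, and the optimal equilibrium of GTAdam is locally stable. Yet GTAdam has linear regret. This is consistent with starting at $x_\star$, since the initial trackers $\nabla f_i(x_\star)$ are not zero.

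\section{Analysis}\label{sec:analysis}

Throughout this section and Appendices~\ref{app:relay}--\ref{app:drift}, the constants in $O(\cdot)$ and the meaning of ``large $N$'' depend only on $\beta_1,\beta_2$.

\subsection{Construction of the Costs}

Let $\ell\triangleq\alpha/\delta$, and take $f_i(x)=L\ell^2\hat f_i(x/\ell)$. We measure estimates in units of $\ell$ and trackers in units of $L\ell$. Then~\eqref{eq:gtadam} becomes GTAdam on the costs $\hat f_i$ with step-size $\delta$. By~\eqref{eq:regime}, its offset is at most $N^{-8}$ and its saturation level is at least $N^2$. We need
\begin{equation}\label{eq:class}
\nu I\preceq\nabla^2\hat f_i\preceq I,\qquad\text{where }\nu\triangleq1/\kappa\le N^{-4}.
\end{equation}
We work in these units and analyze the iteration \emph{without saturation}. At the end we check that the saturation would never have been active.

Write $x=(p,y)\in\R\times\R^3$, and let $\Pi$ be the orthogonal projection of $\R^3$ onto $1_3^\perp$. Define $\psi=(\psi_1,\psi_2,\psi_3)$ by
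\[
\psi_j(p)\triangleq\psi_0\big(10\pi p+\tfrac{2\pi j}{3}\big),\qquad
\psi_0(\vartheta)\triangleq(1-\cos3\vartheta)(\cos\vartheta+\cos2\vartheta).
\]
Then $\psi$ has period $1/5$, $\psi(0)=0$, $|\psi_j|\le4$ and $\Pi\psi=\psi$. Since $\cos\vartheta+\cos2\vartheta=(2\cos\vartheta-1)(\cos\vartheta+1)$, the function $\psi_0$ is negative on two thirds of its period. Fix $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
\psi_0<-\gamma\quad\text{on at least $5/8$ of its period.}
\end{equation}

Fix a smooth, compactly supported map $\chi:\R^3\to\R^3$ that is the identity on the unit ball. Let $B\ge1$ bound the norms of $\psi$, $\chi$ and their first two derivatives. Set $R\triangleq\max\{100,2B^2\}$ and
\[
H(p,y)\triangleq RN\Big\langle\psi(p),\chi\Big(\frac{\Pi y}{RN}\Big)\Big\rangle+\frac{\norm{\Pi y}^2}{2N}+B^2RNp^2.
\]
Along a direction $(p',y')$, the second derivative of the first term has absolute value at most
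\[
B^2\Big(RNp'^2+2|p'|\norm{\Pi y'}+\frac{\norm{\Pi y'}^2}{RN}\Big)\le2B^2RNp'^2+\frac{\norm{\Pi y'}^2}{N}.
\]
The right-hand side is the second derivative of the other two terms. Hence $H$ is convex and $\norm{\nabla^2H}=O(N)$. Moreover, $\nabla H(0)=0$ and
\begin{equation}\label{eq:gradH}
\nabla_yH(p,y)=\psi(p)+\Pi y/N\qquad\text{if }\norm{\Pi y}\le RN.
\end{equation}

The \emph{four-dimensional instance} is
\begin{align*}
\hat f_1(p,y)&=\tfrac12p^2-p+\tfrac\nu2\norm y^2,\\
\hat f_i(p,y)&=\tfrac{p}{N-1}+\tfrac\nu2\big(p^2+\norm y^2\big)+N^{-3}H(p,y),\qquad i\ge2,
\end{align*}
started from $x_i^0=0$. The \emph{scalar instance} is obtained by deleting $y$ and $H$, and is started from any point with $\max_i|x_i^0|\le1/N$. In both instances the gradients at $0$ sum to zero, so $x_\star=0$. Also
\begin{equation}\label{eq:flat}
\norm{\nabla^2\hat f_i}=O(N^{-2}),\qquad i\ge2,
\end{equation}
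so~\eqref{eq:class} holds for large $N$.

\subsection{Preparatory Lemmas}

The first lemma says that Adam acts as a relay on slowly varying inputs. Set
\[
U\triangleq\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}\ge1.
\]

\begin{lemma}[Relay approximation]\label{lem:relay}
Let $d^t$ be generated by~\eqref{eq:m}--\eqref{eq:d} from a scalar input $z^t$, with $G=\infty$ and zero initial momenta. Then $|d^t|\le U$. Moreover, for each $\xi>0$ there is $\iota>0$ such that $|d^t-\sign z^t|\le\xi$ whenever
\[
|z^t|\ge\xi,\qquad\epsilon\le\iota,\qquad t\ge1/\iota,\qquad\max_{k<t}|z^{k+1}-z^k|\le\iota.
\]
\end{lemma}

See Appendix~\ref{app:relay}. The output does not change if the input is multiplied by $A>0$ and the offset by $A^2$. We use this with $A\in\{1,N,N^3\}$, so the rescaled offset is at most $N^{-2}$.

On the network~\eqref{eq:W} we have $x_i^{t+1}-\bar x^{t+1}=(1-\delta)(x_i^t-\bar x^t)-\delta(d_i^t-\bar d^t)$. Therefore, for all $i$ and $t$,
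\begin{equation}\label{eq:speed}
\norm{x_i^t-\bar x^t}_\infty\le2U,\qquad\norm{x_i^{t+1}-x_i^t}_\infty\le3U\delta.
\end{equation}

As $N\to\infty$, the first coordinate will be governed by the differential inclusion
\begin{equation}\label{eq:inclusion}
\dot a=-a-u+w,\qquad\dot q=-q-a-u,\qquad\dot\sigma=q,\qquad u\in\Sgn q,\quad w\in\Sgn\sigma.
\end{equation}
Here $\Sgn z=\{\sign z\}$ for $z\ne0$, and $\Sgn0=[-U,U]$. Solutions are Lipschitz functions that satisfy~\eqref{eq:inclusion} almost everywhere. They need not be unique. The variable $a$ represents the offset of agent $1$ from the average, $q$ its tracker, and $\sigma$ the rescaled tracker of the other agents.

\begin{lemma}[Reversal]\label{lem:reversal}
There is $\bar\tau$, depending only on $U$, with the following property. Consider a solution of~\eqref{eq:inclusion} on $[0,\bar\tau+1]$ that starts either from $(a,q,\sigma)=(0,-1,1)$ or from a point with
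\[
\sigma=0,\qquad\tfrac14\le q\le4U,\qquad-2U\le a\le-\tfrac32.
\]
Then there is $\tau_*\in(2,\bar\tau]$ such that $\sigma>0$ on $(0,\tau_*)$ and
\[
\sigma(\tau_*)=0,\qquad q(\tau_*)<-\tfrac14,\qquad a(\tau_*)>\tfrac32.
\]
\end{lemma}

See Appendix~\ref{app:reversal}. The inclusion is odd and the final inequalities are strict. This allows the reversal to be repeated indefinitely in the discrete iteration.

\begin{lemma}[Persistent sweeps]\label{lem:sweeps}
There is a sequence $\xi_N\to0$, depending only on $\beta_1,\beta_2$, such that the following holds in both instances for large $N$. There are times $0=t_0<t_1<\cdots$ with $2\le\delta(t_{k+1}-t_k)\le\bar\tau+1$ and
\begin{equation}\label{eq:sweep}
\big|\bar p^{\,t}-\bar p^{\,t_k}+(-1)^k\delta(t-t_k)\big|\le\xi_N,\qquad t_k\le t\le t_{k+1}.
\end{equation}
The first coordinate of every tracker is $O(1)$, uniformly in $t$.
\end{lemma}

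See Appendix~\ref{app:sweeps}. We call $[t_k,t_{k+1}]$ a \emph{sweep}.

In the four-dimensional instance, agents $2,\dots,N$ have identical states. Denote their estimate by $(p^t,y^t)$, and let $z^t\in\R^3$ be $N^3$ times the $y$-part of their tracker. Set
\[
\varrho\triangleq N^3\nu\le1/N,\qquad r^t\triangleq\Pi y^t/N+\varrho y^t.
\]

\begin{lemma}[Confinement]\label{lem:confinement}
For large $N$, uniformly in $t$,
\begin{equation}\label{eq:z}
r^t=O(1),\qquad z^t=\psi(p^t)+r^t+O(1/N),\qquad z^{t+1}-z^t=O(\delta).
\end{equation}
The $y$-part of every tracker is $O(N^{-3})$.
\end{lemma}

See Appendix~\ref{app:confinement}.

\begin{lemma}[Uphill drift]\label{lem:drift}
For large $N$, every $k$ and every coordinate $j\in\{1,2,3\}$,
\[
r_j^{t_k}\le\gamma\quad\Longrightarrow\quad y_j^{t_{k+1}}\ge y_j^{t_k}+\tfrac18.
\]
\end{lemma}

See Appendix~\ref{app:drift}.

\subsection{Proof of Theorem~\ref{th:lower}}

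We take $N_0>4/(1-\beta_1)$ so large that the lemmas and the estimates below hold for $N\ge N_0$. By Lemmas~\ref{lem:sweeps} and~\ref{lem:confinement}, every tracker coordinate has absolute value at most $N$. Hence the second momenta never exceed $N^2$, and the saturated and unsaturated trajectories coincide.

\emph{Part (i).} Consider a sweep of $J$ steps, so that $J\delta\ge2$. The numbers $0,\delta,\dots,(J-1)\delta$ have variance $\delta^2(J^2-1)/12\ge(4-\delta^2)/12$. By~\eqref{eq:sweep}, the root mean square of $\bar p^{\,t}$ over $t_k\le t<t_{k+1}$ is at least
\[
\sqrt{(4-\delta^2)/12}-\xi_N\ge\tfrac12.
\]
The normalized cost error is at least $(\bar p^{\,t})^2/2$, so its mean over each sweep is at least $1/8$. The sweeps have bounded length. Multiplying by $L\ell^2$ gives the claim.

\emph{Part (ii).} Let $Y_k\triangleq\min_jy_j^{t_k}$ and $D\triangleq3U(\bar\tau+1)$. By~\eqref{eq:speed}, no coordinate moves by more than $D$ during a sweep.

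Suppose that $\varrho Y_k\le\gamma/2$. A coordinate with $y_j^{t_k}\le Y_k+D+1$ satisfies
\[
r_j^{t_k}\le\frac{D+1}{N}+\frac\gamma2+\varrho(D+1)\le\gamma,
\]
so it gains at least $1/8$ by Lemma~\ref{lem:drift}. Any other coordinate ends the sweep above $Y_k+1$. Thus $Y_{k+1}\ge Y_k+1/8$. If instead $\varrho Y_k>\gamma/2$, then $Y_{k+1}\ge\gamma/(2\varrho)-D$.

It follows that $Y_k\ge\gamma/(2\varrho)-D$ for all large $k$. By~\eqref{eq:speed}, for all large $t$, each of the last three coordinates of every agent is at least
\[
\frac{\gamma}{2\varrho}-2D-4U\ge\frac{\gamma}{4\varrho}=c\kappa.
\]
In the original units this is $c\kappa\alpha/\delta$. The cost bound follows because $f$ is $N\mu$-strongly convex and $x_\star=0$.\hfill$\square$

\section*{Conclusions}

On slowly mixing networks with ill-conditioned costs and a high saturation level, the guarantees of GTAdam cannot be extended to all step-sizes up to a bound of larger order than $\delta\sqrt\epsilon/L$. Above this limit, the unsaturated algorithm has worst-case cost error of order $\alpha^2L^2/(\mu\delta^2)$ per agent in any fixed dimension covered by our example, namely $n=4$. The constant $N_0$ comes from a compactness argument and is not explicit, so we make no claim about the particular experiments in~\cite{gtadam}. The sharp dependence on $\beta_1$, $\beta_2$ and $n$ is not determined here, nor is the case of directed networks.

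\begin{thebibliography}{99}
\bibitem{gtadam} G.~Carnevale, F.~Farina, I.~Notarnicola, and G.~Notarstefano, ``GTAdam: Gradient tracking with adaptive momentum for distributed online optimization,'' arXiv:2009.01745.
\bibitem{nos} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.
\bibitem{quli} G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018.
\bibitem{alghunaim} S.~A. Alghunaim, E.~K. Ryu, K.~Yuan, and A.~H. Sayed, ``Decentralized proximal gradient algorithms with linear convergence rates,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~6, 2021.
\bibitem{song} Z.~Song, L.~Shi, S.~Pu, and M.~Yan, ``Optimal gradient tracking for decentralized optimization,'' arXiv:2110.05282.
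\bibitem{tian} Q.~Tian, L.~Chai, and J.~Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601.
\bibitem{uribe} A.~Nedi\'c, A.~Olshevsky, W.~Shi, and C.~A. Uribe, ``Geometrically convergent distributed optimization with uncoordinated step-sizes,'' in \emph{American Control Conf.}, 2017.
\bibitem{malaspina} G.~Malaspina, D.~Jakoveti\'c, and N.~Kreji\'c, ``Linear convergence rate analysis of a class of exact first-order distributed methods for weight-balanced time-varying networks and uncoordinated step sizes,'' arXiv:2007.08837.
\bibitem{adgt} D.~Ghaderyan and S.~Werner, ``AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes,'' arXiv:2504.15196.
\bibitem{han} D.~Han, K.~Liu, Y.~Lin, and Y.~Xia, ``Distributed adaptive gradient algorithm with gradient tracking for stochastic non-convex optimization,'' arXiv:2403.11557.
\bibitem{adam} D.~P. Kingma and J.~Ba, ``Adam: A method for stochastic optimization,'' arXiv:1412.6980.
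\bibitem{reddi} S.~J. Reddi, S.~Kale, and S.~Kumar, ``On the convergence of Adam and beyond,'' in \emph{Int. Conf. Learning Representations}, 2018.
\bibitem{bock} S.~Bock and M.~Wei{\ss}, ``Non-convergence and limit cycles in the Adam optimizer,'' in \emph{Int. Conf. Artificial Neural Networks}, 2019.
\bibitem{fong} Y.~Fong and H.~Yang, ``Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal,'' arXiv:2608.20638.
\bibitem{goujaud} B.~Goujaud, A.~Taylor, and A.~Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291.
\bibitem{chenkarimi} X.~Chen, B.~Karimi, W.~Zhao, and P.~Li, ``On the convergence of decentralized adaptive gradient methods,'' in \emph{Asian Conf. Machine Learning}, 2022.
\bibitem{huang} Y.~Huang, X.~Li, Y.~Shen, N.~He, and J.~Xu, ``Achieving near-optimal convergence for distributed minimax optimization with adaptive stepsizes,'' arXiv:2406.02939.
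\bibitem{balles} L.~Balles and P.~Hennig, ``Dissecting Adam: The sign, magnitude and variance of stochastic gradients,'' in \emph{Int. Conf. Machine Learning}, 2018.
\bibitem{median} X.~Chen, T.~Chen, H.~Sun, Z.~S. Wu, and M.~Hong, ``Distributed training with heterogeneous data: Bridging median- and mean-based algorithms,'' in \emph{Advances in Neural Information Processing Systems}, 2020.
\bibitem{relay} K.~H. Johansson, A.~Rantzer, and K.~J. {\AA}str\"om, ``Fast switches in relay feedback systems,'' \emph{Automatica}, vol.~35, no.~4, 1999.
\bibitem{bhs} M.~Bena\"im, J.~Hofbauer, and S.~Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM J. Control Optim.}, vol.~44, no.~1, 2005.
\bibitem{lessard} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, 2016.
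\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:relay}}\label{app:relay}

We have
\[
m^{t+1}=(1-\beta_1)\sum_{k=0}^t\beta_1^kz^{t-k},\qquad v^{t+1}=(1-\beta_2)\sum_{k=0}^t\beta_2^k(z^{t-k})^2.
\]
The Cauchy--Schwarz inequality gives the standard bound $|m^{t+1}|\le U\sqrt{v^{t+1}}$. Under the additional conditions, $|z^{t-k}-z^t|\le k\iota$. The triangle and Minkowski inequalities then give
\[
m^{t+1}=(1-\beta_1^{t+1})z^t+O(\iota),\qquad\sqrt{v^{t+1}}=(1-\beta_2^{t+1})^{1/2}|z^t|+O(\iota).
\]
Divide both by $|z^t|\ge\xi$ and take $\iota$ small.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:reversal}}\label{app:reversal}

From $(0,-1,1)$, as long as $q<0<\sigma$, the solution is
\[
a=2-2e^{-\tau},\qquad q=-1+2\tau e^{-\tau},\qquad\sigma=3-\tau-2(1+\tau)e^{-\tau}.
\]
Here $q\le-1+2/e<-1/4$. The decreasing function $\sigma$ vanishes at some $\tau_*\in(2,3)$, where $a>3/2$.

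For the other initial points, write $a(0)=-A$ and $q(0)=q_0$. We follow three phases. The duration of each is bounded in terms of $U$, and this defines $\bar\tau\ge3$.

\emph{Phase 1: overshoot.} Until the first zero $\tau_1$ of $q$, we have $u=w=1$, so
\[
a=-Ae^{-\tau},\qquad q=-1+(1+q_0+A\tau)e^{-\tau}.
\]
Thus $\tau_1$ is bounded in terms of $U$. The inequality $\frac54+\frac32\tau>e^\tau$ holds at $0$ and $1$, hence on $[0,1]$ by convexity. Therefore $\tau_1>1$ and
\begin{equation}\label{eq:height}
\sigma(\tau_1)\ge\int_0^1\Big(\big(\tfrac54+\tfrac32\tau\big)e^{-\tau}-1\Big)d\tau=\frac74-\frac{17}{4e}>0.18.
\end{equation}
Also $a(\tau_1)=-A/(1+q_0+A\tau_1)\in(-1,0)$.

\emph{Phase 2: sliding.} From $\tau_1$ until $\sigma$ vanishes, $w=1$. While $a>-1$, the inequality $q>0$ implies $\dot q<0$, so $q$ stays nonpositive. Almost everywhere on $\{q=0\}$ we have $\dot q=0$, hence $u=-a$ and $\dot a=1$. On $\{q<0\}$ we have $\dot a=2-a$. So $a$ increases whenever it is below $2$, and the conditions $a>-1$ and $q\le0$ persist.

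While $a<1$, the inequality $q<0$ implies $\dot q>0$. Hence $q$ remains zero at least until $a$ reaches $1$, which takes more than one time unit. Let $[\tau_1,\tau_2]$ be the maximal interval starting at $\tau_1$ on which $q=0$. There $\sigma$ is constant and $|a|=|u|\le U$ almost everywhere. Thus $2<\tau_2\le\tau_1+U+1$, and $a(\tau_2)=1+k$ for some $k\ge0$.

\emph{Phase 3: return.} After $\tau_2$ we have $a\ge1$. On $\{q<0\}$, the derivative of $e^\tau q$ is $e^\tau(1-a)\le0$. So $q$ stays negative once it is negative. By maximality of $\tau_2$, it is negative from $\tau_2$ until $\sigma$ vanishes. Let $\tau$ now denote the time elapsed since $\tau_2$, and set
\[
\phi(\tau)\triangleq1-(1+\tau)e^{-\tau},\qquad\Phi(\tau)\triangleq\int_0^\tau\phi=\tau-2+(2+\tau)e^{-\tau}.
\]
Solving~\eqref{eq:inclusion} with $u=-1$ and $w=1$ gives
\[
a=2-(1-k)e^{-\tau},\qquad-q=\phi+k\tau e^{-\tau},\qquad\sigma=\sigma(\tau_1)-\Phi-k\phi.
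\]
Thus $\sigma$ vanishes at an elapsed time $\tau\le\sigma(\tau_1)+2$. At that time $\Phi+k\phi>0.18$, by~\eqref{eq:height}.

If $\tau\ge1$, then $-q\ge1-2/e>1/4$ and $a\ge2-1/e>3/2$.

Suppose that $\tau<1$. Since $\phi$ is convex on $[0,1]$ and $\phi(0)=0$, we have $\Phi\le\phi/2$. Since $e^\tau-1-\tau\le(e-2)\tau$, we have $\phi\le(e-2)\tau e^{-\tau}$. Hence
\[
0.18<\Phi+k\phi\le(e-2)(-q),
\]
and $e-2<0.72$ gives $-q>1/4$. Finally, $a>3/2$ unless both $\tau\le\ln2$ and $k\le1/2$. In that case $\Phi+k\phi\le\phi(\ln2)<0.16$, a contradiction.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sweeps}}\label{app:sweeps}

Let a subscript $p$ denote the first coordinate. Define $\sigma_i^t\triangleq Ns_{i,p}^t$ for $i\ge2$, and let $\sigma^t$ be their mean. Set
\[
a^t\triangleq x_{1,p}^t-\bar p^{\,t},\qquad q^t\triangleq s_{1,p}^t-\sigma^t/N,\qquad u^t\triangleq d_{1,p}^t,\qquad w^t\triangleq\bar d_p^{\,t}.
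\]
Then $N\bar s_p^t=q^t+\sigma^t$ and $g_{1,p}^{t+1}-g_{1,p}^t=-\delta(a^t+u^t)$. By~\eqref{eq:flat} and~\eqref{eq:speed}, the gradient increments of the other agents are $O(\delta/N^2)$. Therefore
\begin{equation}\label{eq:discrete}
\begin{aligned}
\bar p^{\,t+1}&=\bar p^{\,t}-\delta w^t,\\
a^{t+1}&=a^t+\delta(-a^t-u^t+w^t),\\
q^{t+1}&=q^t+\delta(-q^t-a^t-u^t)+O(\delta/N^2),\\
\sigma^{t+1}&=\sigma^t+\delta q^t+O(\delta/N),\\
\sigma_i^{t+1}-\sigma^{t+1}&=(1-\delta)(\sigma_i^t-\sigma^t)+O(\delta/N).
\end{aligned}
\end{equation}
Initially, $(a^0,q^0,\sigma_i^0)=(0,-1,1)+O(1/N)$. For large $N$ and all $t$, it follows that
\[
|a^t|\le2U,\qquad|q^t|\le4U,\qquad|\sigma^{t+1}-\sigma^t|\le5U\delta,\qquad\sigma_i^t-\sigma^t=O(1/N).
\]
The increments of $s_{1,p}^t$ and of every $\sigma_i^t$ are $O(\delta)$.

Call $t$ a \emph{turning time of sign} $\varsigma\in\{-1,1\}$ if
\[
|\sigma^t|\le5U/N,\qquad\varsigma q^t\ge\tfrac14,\qquad\varsigma a^t\le-\tfrac32.
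\]
By convention, $t=0$ is also a turning time, of sign $1$. Given a turning time $t$, let $t'$ be the first integer with $t'\ge t+1/\delta$ and $\varsigma\sigma^{t'}\le0$.

Fix $\xi>0$. We claim that, for large $N$ depending also on $\xi$, the time $t'$ exists and is a turning time of sign $-\varsigma$, that $2\le\delta(t'-t)\le\bar\tau+1$, and that
\[
|\bar p^{\,l}-\bar p^{\,t}+\varsigma\delta(l-t)|\le\xi\qquad\text{for }t\le l\le t'.
\]

Suppose otherwise. Take counterexamples with $N\to\infty$, each with its own admissible parameters, initialization and turning time $t$. Multiply all the variables in~\eqref{eq:discrete} by $\varsigma$, and put $\tau=\delta(l-t)$. Interpolate $(a,q,\sigma,\bar p-\bar p^{\,t})$ linearly, and $(u,w)$ by step functions. On $[0,\bar\tau+1]$, the former are uniformly bounded and Lipschitz, and the latter are bounded by $U$. Along a subsequence, they converge uniformly and weak-$*$ in $L^\infty$, respectively.

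The limits satisfy the differential equations in~\eqref{eq:inclusion}, together with $\dot{\bar p}=-w$ and $|u|,|w|\le U$. Near any $\tau>0$ with $q(\tau)\ne0$, Lemma~\ref{lem:relay} applied to $s_{1,p}=q+\sigma/N$ gives $u=\sign q$. Near any $\tau>0$ with $\sigma(\tau)\ne0$, it applies uniformly to all the $\sigma_i$. Since agent $1$ has weight $1/N$ in $w$, this gives $w=\sign\sigma$. Thus the limit solves~\eqref{eq:inclusion}, from a point covered by Lemma~\ref{lem:reversal}.

The limit $\sigma$ is positive on $[1,\tau_*)$. It changes sign at $\tau_*$, because $\dot\sigma=q$ is continuous and negative there. Hence $\delta(t'-t)\to\tau_*$. For large $N$, the discrete $\sigma$ crosses zero between $t'-1$ and $t'$, so $|\sigma^{t'}|\le5U\delta\le5U/N$. The strict inequalities of Lemma~\ref{lem:reversal} make $t'$ a turning time of the opposite sign. Finally, $\dot{\bar p}=-1$ on $(0,\tau_*)$. All parts of the claim thus hold far along the subsequence, a contradiction.

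Apply the claim repeatedly from $t_0=0$. The times $t_k$ do not depend on $\xi$, so~\eqref{eq:sweep} holds with some $\xi_N\to0$. Moreover, $|\sigma^t|\le2+5U(\bar\tau+1)$ for all $t$, which bounds the trackers.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:confinement}}\label{app:confinement}

We prove by induction that
\begin{equation}\label{eq:box}
\varrho\norm{y^t}_\infty\le7,\qquad\max_jy_j^t-\min_jy_j^t\le40N.
\end{equation}
Assume this up to time $t$. Then $r=O(1)$ and $\norm{\Pi y}\le RN$ up to that time, so~\eqref{eq:gradH} gives $N^3g_{2,y}=\psi(p)+r$. Here the subscript $y$ denotes the last three coordinates. Since $\bar s=\bar g$,
\[
s_2^{l+1}-g_2^{l+1}=(1-\delta)(s_2^l-g_2^l)+\tfrac\delta N(g_1^l-g_2^l),\qquad s_2^0=g_2^0.
\]
By~\eqref{eq:speed},
\[
N^3(g_{1,y}-g_{2,y})=\varrho(x_{1,y}-y)-\psi(p)-\Pi y/N=O(1).
\]
So $N^3(s_{2,y}-g_{2,y})$ is $O(1/N)$ and has increments $O(\delta/N)$. This proves the estimates in~\eqref{eq:z} for the states up to time $t$. We also have
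\begin{equation}\label{eq:ystep}
y^{t+1}=y^t-\delta d_{2,y}^t+O(\delta/N).
\end{equation}

Each coordinate moves by at most $3U\delta$ in one step. Hence the first bound in~\eqref{eq:box} can fail at $t+1$ only if $\varrho\norm{y^t}_\infty>6$, and the second only if the spread at time $t$ exceeds $39N$. In either case some coordinate has traveled at least $6N$, so $t\ge2N/U$. By Lemma~\ref{lem:relay} and~\eqref{eq:ystep}, a coordinate with $z_j^t\ge1$ then decreases, and one with $z_j^t\le-1$ increases.

Suppose that $\varrho\norm{y^t}_\infty>6$. A coordinate with $y_j^t\ge\norm{y^t}_\infty-3U\delta$ has $(\Pi y^t)_j\ge-3U\delta$. So $z_j^t\ge6-4-O(1/N)\ge1$, and it decreases. Symmetrically, a coordinate within $3U\delta$ of $-\norm{y^t}_\infty$ increases. Thus $\norm y_\infty$ does not increase.

Suppose that the spread exceeds $39N$. The maximum exceeds the mean by at least a third of the spread. So a coordinate within $3U\delta$ of the maximum has $z_j^t\ge13-7-4-O(1/N)\ge1$, and it decreases. Symmetrically, a coordinate within $3U\delta$ of the minimum increases. Thus the spread does not increase, and the induction is complete.

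Finally, $s_{2,y}=N^{-3}z$ and $s_{1,y}=\nu x_{1,y}-(N-1)(s_{2,y}-g_{2,y})$ are both $O(N^{-3})$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Suppose that there are counterexamples with $N\to\infty$. Pass to a subsequence along which $j$ and $\varsigma=(-1)^k$ are fixed, and
\[
r_j^{t_k}\to r_\infty\le\gamma,\qquad\delta(t_{k+1}-t_k)\to\tau_*\ge2,\qquad\bar p^{\,t_k}\to p_\infty\pmod{1/5}.
\]
During a sweep, $r$ changes by $O(1/N)$. Also $p^t-\bar p^{\,t}=-a^t/(N-1)\to0$. By~\eqref{eq:sweep} and~\eqref{eq:z}, the signal $z_j$ converges uniformly, in the time $\tau=\delta(t-t_k)$, to
\[
\psi_j(p_\infty-\varsigma\tau)+r_\infty.
\]
This nonconstant trigonometric polynomial has finitely many zeros in $[0,\tau_*]$. Lemma~\ref{lem:relay}, \eqref{eq:ystep} and dominated convergence give
\[
y_j^{t_{k+1}}-y_j^{t_k}\to\int_0^{\tau_*}-\sign\big(\psi_j(p_\infty-\varsigma\tau)+r_\infty\big)\,d\tau.
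\]
By~\eqref{eq:gamma}, the integrand has mean at least $5/8-3/8=1/4$ on each full period of length $1/5$. The integral is therefore at least $(\tau_*-1/5)/4-1/5\ge1/4$. This contradicts a gain below $1/8$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We return to the original units. Set
\[
\Lambda\triangleq I-W,\qquad b\triangleq1-\beta_1,\qquad K\triangleq\frac{L}{b\delta},\qquad\bu^t\triangleq\alpha\mathbf d^t,\qquad\bh^t\triangleq\tfrac1N\one\nabla f(\bar x^t).
\]
We omit the index $t$, write $\bmm$ for $\bmm^{t+1}$, and mark the next iteration by $+$. Let $\Delta\triangleq\bx^+-\bx=-\Lambda\bx-\bu$ and
\[
V\triangleq\ip{\bx}{\Lambda\bx},\qquad P\triangleq\norm{\bs-\one\bar s}^2,\qquad Q\triangleq\norm{\bmm-\bs}^2.
\]
Since $\Lambda\preceq I$,
\[
V^+-V\le2\ip{\Lambda\bx}{\Delta}+\norm\Delta^2=\norm\bu^2-\norm{\Lambda\bx}^2.
\]
The updates give $\sqrt{P^+}\le(1-\delta)\sqrt P+L\norm\Delta$ and $\sqrt{Q^+}\le(1-b)\sqrt Q+\sqrt P+L\norm\Delta$. By convexity of the square,
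\[
P^+\le(1-\delta)P+\frac{L^2}\delta\norm\Delta^2,\qquad Q^+\le(1-b)Q+\frac2b\big(P+L^2\norm\Delta^2\big).
\]
Define
\[
\Omega\triangleq66K^2V+\frac{18P}{b^2\delta}+\frac{6Q}b,\qquad Z\triangleq K^2\norm{\Lambda\bx}^2+P+Q.
\]
Using $\norm\Delta^2\le2\norm{\Lambda\bx}^2+2\norm\bu^2$ and $\delta^2\norm{\bx-\one\bar x}^2\le\delta V\le\norm{\Lambda\bx}^2$, we obtain
\begin{equation}\label{eq:Omega}
\Omega^+\le\Omega-6Z+126K^2\norm\bu^2,\qquad\Omega\le\frac{66Z}{b^2\delta}.
\end{equation}
Since $\norm{\one\bar s-\bh}\le L\norm{\bx-\one\bar x}\le K\norm{\Lambda\bx}$, we also have $\norm{\bmm-\bh}^2\le3Z$. Finally, let $F\triangleq f(\bar x)-f(x_\star)$. Smoothness and strong convexity give
\begin{equation}\label{eq:descent}
F^+\le F-\ip\bmm\bu+\norm{\bmm-\bh}\norm\bu+\tfrac L2\norm\bu^2,\qquad F\le\frac{\norm{\nabla f(\bar x)}^2}{2N\mu}=\frac{\norm\bh^2}{2\mu}.
\end{equation}

\emph{Part (i).} Let $E\triangleq F+\Omega/K$. Combining~\eqref{eq:Omega} and~\eqref{eq:descent} with $\norm{\bmm-\bh}\norm\bu\le3Z/K+K\norm\bu^2/4$ yields
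\[
E^+\le E-\ip\bmm\bu+127K\norm\bu^2-3Z/K.
\]
By~\eqref{eq:d}, $\norm\bu^2\le(\alpha/\sqrt\epsilon)\ip\bmm\bu$. As $254K\alpha\le\sqrt\epsilon$, we get
\[
E^+\le E-\tfrac12\ip\bmm\bu-3Z/K.
\]
So $E$ is bounded, and hence so are $\bx$ and $\bs$. All second momenta are then at most some finite $v_{\max}\le G$, and $\ip\bmm\bu\ge\alpha\norm\bmm^2/\sqrt{v_{\max}+\epsilon}$. Moreover,
\[
E\le\frac{\norm\bmm^2+3Z}{\mu}+\frac{66Z}{Kb^2\delta}.
\]
Thus each step removes a fixed fraction of $E$. This proves linear convergence.

\emph{Part (ii).} By (i), we may assume that $\sqrt\epsilon\le254K\alpha$. Constants below depend only on $\beta_1,\beta_2$. Lemma~\ref{lem:relay} gives $\norm\bu\le\omega\triangleq\alpha U\sqrt{Nn}$. By~\eqref{eq:Omega}, $\limsup\Omega=O(K^2\omega^2/\delta)$. Both $P$ and $L^2\norm{\bx-\one\bar x}^2$ are at most $\delta\Omega$, so
\[
\limsup_{t\to\infty}\norm{\bs^t-\bh^t}=O(K\omega).
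\]
Also $\norm{\bh^+-\bh}\le L\omega$. Hence $\bh^t$ grows at most linearly, and
\[
\norm{\bs^{t-k}-\bh^t}\le\norm{\bs^{t-k}-\bh^{t-k}}+kL\omega.
\]
Insert this into the exponential averages that define the momenta, using Minkowski's inequality for the second one. For large $t$, we find that $\norm{\bmm-\bh}=O(K\omega)$, and that $\sqrt{\bv^{t+1}}$ is coordinate-wise at most $|\bh|$ plus a vector of norm $O(K\omega)$.

Let $\Gamma\triangleq\norm\bh_1=\norm{\nabla f(\bar x)}_1$ and $\Xi\triangleq C_1K\alpha Nn$, with $C_1\ge U$ a large enough constant. For large $t$,
\[
\norm\bmm_1\ge\Gamma-\Xi,\qquad\big\lVert\sqrt{\bv^{t+1}+\epsilon}\big\rVert_1\le\Gamma+\Xi,\qquad\norm{\bmm-\bh}\norm\bu+\tfrac L2\norm\bu^2\le\alpha\Xi.
\]
If $\Gamma\ge5\Xi$, the Cauchy--Schwarz inequality gives
\[
\ip\bmm\bu\ge\alpha\frac{(\Gamma-\Xi)^2}{\Gamma+\Xi}\ge2\alpha\Xi,
\]
and so $F^+\le F-\alpha\Xi$. Otherwise $\norm{\nabla f(\bar x^+)}\le5\Xi+NL\alpha U\sqrt n\le6\Xi$, and so $F^+\le18\Xi^2/(N\mu)$. The first alternative cannot persist forever. Therefore $\limsup F\le18\Xi^2/(N\mu)$, which is the claimed bound.\hfill$\square$

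\subsection{Proof of Corollary~\ref{cor:limit}}\label{app:cor}

The lower bound on $\alpha_{\max}$ is Theorem~\ref{th:upper}(i). For the upper bound, $\alpha=N_0^4\delta\sqrt\epsilon/L$ satisfies~\eqref{eq:regime} with $N=N_0$.

Let $G=\infty$ and $\theta\triangleq\alpha/\sqrt\epsilon$. By Theorem~\ref{th:lower}, \eqref{eq:rate} forces
\[
\theta\mu<N_0^4\delta/\kappa\le1/N_0<(1-\beta_1)/4.
\]
Take $f_i(x)=\mu x^2/2$ and a common initial estimate $x^0\to0$. For each $t$, the ratio $\bar x^t/x^0$ converges to the corresponding iterate with $G=0$. By~\eqref{eq:rate}, this limit sequence is $O(\rho^t)$. Its $z$-transform is
\[
\frac{z(z-\beta_1)}{(z-1)(z-\beta_1)+\theta\mu(1-\beta_1)z}.
\]
The denominator is positive at $1$ and negative at $1-2\theta\mu>\beta_1$. So there is a pole between these points, and $\rho\ge1-2\theta\mu\ge1-2N_0^4\delta/\kappa$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

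We use a circle-criterion argument, in the spirit of~\cite{lessard,tian}. Translate $x_\star$ to $0$ and let $G=0$. Set $\theta\triangleq\alpha/\sqrt\epsilon$ and $\tilde g_i^t\triangleq g_i^t-\nabla f_i(0)$. Use the state $\zeta\triangleq(\bx,\bs-\tilde\bg,\bmm)$, whose second component has zero average. We allow any such initial state. Here $C$ denotes constants independent of $\zeta^0$ and $T$.

The iteration is a linear system with input $\tilde\bg$. On the eigenspace of $W$ with eigenvalue $\lambda$, the transfer function to $\bx$ is
\begin{equation}\label{eq:transfer}
-\theta\left[\frac{z-1}{(z-\lambda)^2}-\frac{\beta_1(z-1)^2}{(z-\beta_1)(z-\lambda)^2}\right].
\end{equation}
For $|z|=1$ and $\lambda\in[0,1]$, we have $|z-1|\le2|z-\lambda|$. The second term in brackets is therefore stable, with gain at most $4/(1-\beta_1)$. For $\lambda<1$, the first term is stable, and
\[
\operatorname{Re}\frac{z-1}{(z-\lambda)^2}=\frac{|z-1|^2\big(4(1-\lambda)-(1-\lambda)^2-|z-1|^2\big)}{2|z-\lambda|^4}\ge-8.
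\]
For $\lambda=1$, the first term is an integrator. The free response of $\bx$ is a constant consensus vector plus a geometrically decaying term, both linear in $\zeta^0$. Take that constant as the initial value of the integrator state $\mathbf c^t$. Then $\mathbf c^{t+1}=\mathbf c^t-\theta\one\bar g^t$, and
\[
\ip{\tilde\bg^t}{\mathbf c^t}=\frac{\norm{\mathbf c^t}^2-\norm{\mathbf c^{t+1}}^2}{2\theta}+\frac\theta2\norm{\one\bar g^t}^2.
\]

Let $S\triangleq\sum_{t\le T}\norm{\tilde\bg^t}^2$. Sum the last identity, and apply Parseval's identity to the stable terms of~\eqref{eq:transfer} with the input truncated at $T$. Together with cocoercivity of the gradients, this gives
\[
\frac SL\le\sum_{t\le T}\ip{\tilde\bg^t}{\bx^t}\le C\norm{\zeta^0}^2+C\norm{\zeta^0}\sqrt S+\frac{12\theta}{1-\beta_1}S.
\]
The last term is at most $S/(2L)$, so $S\le C\norm{\zeta^0}^2$. We have $\norm\bx\le\norm{\tilde\bg}/\mu$, and the other two components of $\zeta$ are stable filters of $\tilde\bg$. Hence $\sum_{t\ge0}\norm{\zeta^t}^2\le C\norm{\zeta^0}^2$. By time invariance, the same bound holds from every starting time. The tails of this series therefore decay geometrically, which proves the first claim.

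For $G>0$ and $C^2$ costs, the Jacobian at the equilibrium is block diagonal in $(\zeta,\bv)$. One block is the iteration just studied, for the quadratic costs with Hessians $\nabla^2f_i(0)$. The other is $\beta_2I$. Both have spectral radius below one, which proves local exponential stability.\hfill$\square$

\end{document}
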